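# Must Block Errors Add Up? Constant-Factor Adaptive Matrix Sketching via Guarded Dyadic Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent Directions approximates a streaming covariance matrix to spectral error $\epsilon$ using about as many rows as the effective dimension at scale $\epsilon$, provided this dimension is known in advance. Dyadic Block Sketching removes the proviso by concatenating sketches of doubling size, but it pays for the sum of their errors. We ask whether these errors must add up. The answer depends on the class of algorithms. The total error is the $\ell_1$ norm of the block errors for deterministic algorithms, their $\ell_2$ norm for randomized algorithms that sketch the blocks separately, and only their $\ell_\infty$ norm in general.

The last rate is attained by Guarded Dyadic Sketching, which projects later blocks away from Gaussian samples of what earlier blocks discarded. With no prior knowledge, even on adaptively chosen streams, its size is at all times within a constant factor of Frequent Directions sized in hindsight, plus $O(\log(1/\delta))$ rows. Deterministic sketches lose a factor $\log d$, and we give an integral test for the growth rates they can achieve. In linear bandits, the new sketch preserves the regret bound of OFUL up to a factor $\sqrt2$.

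## 1 Introduction

Many online algorithms maintain the matrix $A_t=\sum_{s\le t}x_sx_s^\top$ of a stream in $\mathbb R^d$. In linear bandits, OFUL (Abbasi-Yadkori et al., 2011) does so at a cost of order $d^2$ per round. Frequent Directions (FD) (Liberty, 2013; Ghashami et al., 2016) replaces $A_t$ by a sketch of $l$ rows, and it underlies the bandit algorithms of Kuzborskij et al. (2019) and Chen et al. (2020). For $A=X^\top X$, the FD bound certifies spectral error $\epsilon$ once $l$ exceeds

$$
\ell_\epsilon(A):=\sum_{i=1}^d\min\Big\{1,\frac{\lambda_i(A)}{\epsilon}\Big\}=\min_k\Big\{k+\frac{\|X-X_{[k]}\|_F^2}{\epsilon}\Big\}.
$$

This number is within a factor two of the effective dimension $d_\epsilon(A)=\operatorname{tr}A(A+\epsilon I)^{-1}$. It is usually unknown when $l$ has to be chosen.

Wen et al. (2026) therefore fix $\epsilon$ and let the sketch grow. Their Dyadic Block Sketching cuts the stream into blocks, doubles the sketch size from one block to the next, and concatenates the results.

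**Motivation.** That analysis bounds the total error by the sum of the block errors, and gives block $j$ the budget $\epsilon/2^j$. The resulting size bound grows exponentially in $\|X\|_F^2/\epsilon$ until it reaches the rank. Splitting $\epsilon$ evenly among $\log d$ blocks does much better, but still loses a factor $\log d$. Some loss appears unavoidable, because the same direction can be discarded in every block without being prominent in any of them. This leads to our question: *must the errors of the blocks add up, or can a growing sketch be as small as one sized in hindsight?*

**Contributions.** Suppose that block $j$ has sketch size of order $2^jl_0$ and would incur error $\mu_j$ on its own. We determine how these errors combine.

| Class of algorithms | Optimal total error | Result |
|---|---|---|
| Deterministic | $\Theta(\sum_j\mu_j)$ | Theorem 2 |
| Randomized, blocks sketched separately | $\Theta\big((\sum_j\mu_j^2)^{1/2}\big)$ | Theorem 3 |
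| Randomized | $\Theta(\max_j\mu_j)$ | Theorem 1 |

- **Preventing accumulation.** Guarded Dyadic Sketching keeps the error below $\epsilon$ at all times with $O(\ell_\epsilon(A_t)+\log(1/\delta))$ rows. To our knowledge, all earlier one-pass sketches that adapt to an unknown effective dimension lose at least a logarithmic factor.
- **Showing that both ingredients are needed.** The algorithm uses randomness, and it lets earlier blocks influence later ones. Removing either brings accumulation back. For deterministic sketches we also find the optimal way to schedule blocks from the spectral tail, a problem raised by Wen et al.
- **Preserving the regret bound.** The sketch tolerates adaptively chosen rows, so OFUL can run on it in space proportional to $d$ times the effective dimension.

**Organization.** Section 2 fixes the setting. Section 3 presents the algorithm, Section 4 treats the two restricted classes, and Section 5 gives the application to bandits. Section 6 concludes. Further related work and all proofs are in the appendices.

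## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_V^2=x^\top Vx$, and $X_{[k]}$ for a best rank-$k$ approximation of $X$. A row of storage consists of $d$ real numbers. The letter $C$ denotes absolute constants.

The quantity $\ell_\epsilon(A)$ is nondecreasing in $A$ and nonincreasing in $\epsilon$. It satisfies $\ell_\epsilon(PAP)\le\ell_\epsilon(A)$ for orthogonal projectors $P$, and $\ell_\mu(A)\le(\epsilon/\mu)\ell_\epsilon(A)$ for $\mu\le\epsilon$.

### 2.1 Frequent Directions

FD of size $l$ appends incoming rows to a buffer $S$. Whenever $S$ has $2l$ rows, it performs a *shrink*. Let $\sigma_i$ and $v_i$ be the singular values and right singular vectors of $S$, with $\sigma_i=0$ for $i>d$. The new buffer has rows $\sqrt{\sigma_i^2-\sigma_l^2}\,v_i^\top$ for $i\le l$. The part removed from $S^\top S$ is $U^\top U$, where $U$ has rows $\min\{\sigma_i,\sigma_l\}v_i^\top$.

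Let $D$ be the sum of the removed parts, and let $\Delta$ be the sum of the thresholds $\sigma_l^2$. We use the standard analysis in the following form.

**Lemma 1.** *After FD has processed $X$,*
$$
X^\top X=S^\top S+D,\qquad 0\preceq D\preceq\Delta I,\qquad l\Delta\le\operatorname{tr}D\le2l\Delta .
$$
*In particular $\Delta\le\|X\|_F^2/l$. If $\Delta>\mu>0$, then $l\le\ell_\mu(X^\top X)$.*

### 2.2 Block Streams

Fix sizes $\mathbf l=(l_0,\dots,l_{B-1})$ and positive budgets $\boldsymbol\mu=(\mu_0,\dots,\mu_{B-1})$. An *$(\mathbf l,\boldsymbol\mu)$-stream* consists of consecutive blocks $X_0,\dots,X_{B-1}$, with announced ends, such that $\|X_j\|_F^2\le\mu_jl_j$. It is *dyadic* if $l_j=2^jl_0$.

**Current Pitfalls.** FD of size $l_j$ has error at most $\mu_j$ on block $j$, so concatenation has error at most $\|\boldsymbol\mu\|_1$. This is the decomposability lemma of Wen et al. It forces the budgets to be summable. However, a block with budget $\mu_j$ may need $\epsilon/\mu_j$ times as many rows as the target accuracy calls for. To lose only a constant factor, we must give every block a constant fraction of $\epsilon$.

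## 3 Guarded Dyadic Sketching for Non-Accumulating Error

### 3.1 Algorithm Descriptions

**High-Level Ideas.** The matrix $D_j$ discarded in block $j$ is too large to store, but $4l_j$ samples from $N(0,D_j)$ are easy to maintain. We call them *probes*. When the block closes, its probes join a subspace called the *guard*. From then on, every interaction with the guard is recorded exactly, and FD sees only the component of each row orthogonal to it.

The empirical covariance $\hat D_j$ of the probes is an unbiased estimate of $D_j$. By construction, the matrices $\hat D_j$ have mutually orthogonal ranges, so the estimated errors do not add up. The main work is to show, without a logarithmic loss, that the true errors do not add up either.

**Data Structure.** The columns of $W$ form an orthonormal basis of the guard. The exactly recorded part is a symmetric matrix $M$ with $(I-WW^\top)M(I-WW^\top)=0$. We store only $K=MW$, which determines
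$$
M=KW^\top+WK^\top-W(W^\top K)W^\top .\tag{1}
$$
The active block has a buffer $S$, a threshold sum $\Delta$, and a probe matrix $Y$.

> **Algorithm 1: Guarded Dyadic Sketching**
>
> **Input:** budget $\mu$, initial size $l_0$.
>
> Set $l=l_0$, $\Delta=0$ and $Y=0\in\mathbb R^{4l\times d}$, with $W,K,S$ empty. For each row $x_t$:
>
> 1. Set $K\leftarrow K+x_t(x_t^\top W)$ and append $x_t-WW^\top x_t$ to $S$.
> 2. If $S$ has $2l$ rows, compute $\sigma_l$ and $U$ as in Section 2.1.
>    - If $\Delta+\sigma_l^2\le\mu$, **shrink** $S$. Set $\Delta\leftarrow\Delta+\sigma_l^2$ and $Y\leftarrow Y+GU$, where $G$ is a fresh standard Gaussian matrix.
>    - Otherwise, **close** the block. Let $M'=M+S^\top S$. Extend $W$ so that it also spans the rows of $S$ and $Y$, and set $K\leftarrow M'W$. Double $l$, empty $S$, and reset $\Delta=0$ and $Y=0\in\mathbb R^{4l\times d}$.
> 3. Output $\hat A_t=M+S^\top S$ in factored form.

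Let $D_j$ be the sum of the matrices $U^\top U$ removed in block $j$. The algorithm maintains two invariants.

**Invariant 1 (Exact Accounting).** *$A_t=\hat A_t+\sum_jD_j$, where the sum includes the active block.*

**Invariant 2 (Orthogonal Probes).** *Probes from different blocks are orthogonal.*

### 3.2 Analysis

**Theorem 1 (Guarded Sketching Guarantee).** *Let $\epsilon>0$ and $\delta\in(0,1)$. Run Algorithm 1 with $\mu=\epsilon/133$ and $l_0\ge8\ln(4/\delta)$ on any stream, whose rows may depend on all earlier outputs. With probability at least $1-\delta$,*
$$
0\preceq A_t-\hat A_t\preceq\epsilon I\qquad\text{for all }t .
$$
*On every run, the algorithm stores at most $18l$ rows at time $t$ and has amortized update time $O(dl)$, where*
$$
l\le\max\{l_0,\;266\,\ell_\epsilon(A_t)\}.
$$
*On a dyadic $(\mathbf l,\boldsymbol\mu)$-stream, taking $\mu=\|\boldsymbol\mu\|_\infty$ and closing blocks at their announced ends gives error at most $133\|\boldsymbol\mu\|_\infty$ with the same probability.*

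The proof is in Appendix C. Nothing is assumed about the length of the stream or the norms of its rows. The rate $\|\boldsymbol\mu\|_\infty$ cannot be improved: if block $j$ consists of $r+1\le d$ orthogonal rows of equal norm, an output of rank $r=O(l_j)$ at its end errs by $\mu_jl_j/(r+1)$.

For comparison, Wen et al. obtain $O(\min\{\operatorname{rank}X,\ l_02^{\|\tilde X\|_F^2/(\epsilon l_0)}\})$ rows, where $\tilde X$ collects their closed blocks, while $\ell_\epsilon\le\min\{\operatorname{rank}X,\ \|X\|_F^2/\epsilon\}$.

Taking $\epsilon=\eta\lambda$ gives a regularized spectral approximation.

**Corollary 1.** *For $\lambda>0$ and $\eta\in(0,1)$, one can maintain*
$$
(1-\eta)(A_t+\lambda I)\preceq\hat A_t+\lambda I\preceq A_t+\lambda I\qquad\text{for all }t
$$
*with probability at least $1-\delta$, using $O(d_\lambda(A_t)/\eta+\log(2/\delta))$ rows and no prior bound on $d_\lambda$.*

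**Remark 1 (Conventional Output).** The matrix $\hat A_t$ may be indefinite, but $\hat A_t\succeq-\epsilon I$ on the event of Theorem 1. Its positive part is then also within $\epsilon$ of $A_t$, and is the Gram matrix of $O(l)$ rows.

## 4 When Block Errors Must Accumulate

### 4.1 Deterministic Sketches

A space lower bound must restrict how information is stored, since one real number can encode an entire stream. We allow either of two models. At the end of block $j$, the state is

- **(a)** a string of at most $dl_j$ bits, or
- **(b)** a point of $\mathbb R^{dl_j}$ that depends continuously on $X_j$, for each previous state and block length.

Memory within a block is unlimited, and the output is an arbitrary function of the state.

**Theorem 2 (Deterministic Errors Add Up).** *Let $1\le l_j\le d/256$ for all $j$. In either model, every deterministic algorithm has worst-case final error at least $\|\boldsymbol\mu\|_1/512$ on $(\mathbf l,\boldsymbol\mu)$-streams.*

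Allowing $\kappa$ times more memory weakens the bound by a factor $\kappa$, as one sees by replacing $(l_j,\mu_j)$ with $(\kappa l_j,\mu_j/\kappa)$. On dyadic streams, concatenated FD fits model (b) with $\kappa=O(1)$. Indeed, a shrink is continuous in $S^\top S$, and $O(dr)$ generic linear functionals separate the symmetric matrices of rank at most $r$. The theorem is therefore tight.

Case (a) adapts an argument of Huang et al. (2017) for distributed sketching to blocks of unequal sizes and weights. Unequal sizes are what yield the following test.

**Corollary 2 (Integral Test).** *Let $f$ be a nondecreasing function on the positive integers with positive integer values, and let $n_t=\lfloor\ell_\epsilon(A_t)\rfloor+1$.*

1. *If $\sum_{n\le d+1}1/f(n)\le1/2$, then some deterministic sketch has error at most $\epsilon$ and at most $8f(n_t)$ rows at all times.*
2. *If a deterministic sketch has error at most $\epsilon$ and at most $d\,f(n_t)$ bits at all times, then $\sum_{n:\,f(n)\le d/256}1/f(n)\le1024$.*

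For $f(n)=\rho n$, both parts place the threshold at $\rho=\Theta(\log d)$. Among profiles independent of $d$, the order $n\log^2n$ is achievable and $n\log n$ is excluded.

As in the usual optimality statement for FD, part 1 counts real entries and part 2 counts bits. Since a logarithm is at stake, we also prove a separation with bits counted on both sides.

**Proposition 1 (Separation in Bits).** *Let $d$ be large, $B=\lfloor\log_2(d/128)\rfloor$ and $\epsilon=B/17$. Consider streams of at most $d$ rows in the unit ball with $\|X\|^2\le4B$. Every deterministic sketch with error at most $\epsilon$ uses more than $dt/64$ bits at some time $t$ on some such stream. A randomized sketch with a read-only random tape uses $O(dt/\log d)$ bits at every time $t$. On each such stream, its error stays at most $\epsilon$ with probability $1-e^{-\Omega(d)}$.*

### 4.2 Randomized Sketches of Separate Blocks

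The framework of Wen et al. accepts any base sketch with a covariance guarantee, including a randomized one. For an integer $\kappa\ge1$, call a scheme *$\kappa$-decomposable* if it outputs $\sum_jS_j^\top S_j$, where:

- $S_j$ has at most $\kappa l_j$ rows and is a measurable function of $X_j$ and a random seed, which may be shared across blocks;
- for each admissible $X_j$, we have $\|X_j^\top X_j-S_j^\top S_j\|\le\kappa\mu_j$ with probability at least $0.99$.

No bound on precision or working memory is imposed.

**Theorem 3 (Separate Errors Add in Quadrature).**

1. *On dyadic streams with $l_0\ge40$, there is a $6$-decomposable scheme whose largest error over all block ends has expectation at most $C\|\boldsymbol\mu\|_2$.*
2. *For each $\kappa$ there is $c_\kappa>0$ with the following property. If all $l_j\le c_\kappa d$, then every $\kappa$-decomposable scheme has, on some $(\mathbf l,\boldsymbol\mu)$-stream, final error at least $c_\kappa\|\boldsymbol\mu\|_2$ with probability at least $3/64$.*

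Thus no choice of base sketch lets plain concatenation match Theorem 1. The proofs for this section are in Appendix D.

## 5 Application to Linear Bandits

In round $t$, the learner chooses $x_t$ from a finite set $\mathcal X_t$ of vectors of norm at most $L$. It observes $r_t=x_t^\top\theta_\star+\eta_t$, where $\|\theta_\star\|\le H$ and $\eta_t$ is conditionally $R$-subgaussian. The sets may depend on the past. Let
$$
\mathrm{Regret}_T=\sum_{t\le T}\max_{x\in\mathcal X_t}(x-x_t)^\top\theta_\star,\qquad\gamma_t=\ln\det(I+A_t/\lambda).
$$

**Estimator.** Run the sketch of Theorem 1 with $\epsilon=\lambda$ and $l_0=\lceil8\ln(4/\delta)\rceil$. Set $V_t=\hat A_t+2\lambda I$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}r_sx_s$.

**Confidence Ellipsoid.** Define
$$
\hat\gamma_t=\sum_{s\le t}\ln\big(1+2\|x_s\|_{V_{s-1}^{-1}}^2\big),\qquad
\beta_t=R\sqrt{\hat\gamma_t+2\ln(1/\delta)}+H\sqrt{2\lambda}.
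$$
The learner plays a maximizer of $x^\top\hat\theta_{t-1}+\beta_{t-1}\|x\|_{V_{t-1}^{-1}}$. It acts arbitrarily if some $V_s$ fails to be positive definite.

**Theorem 4 (Regret Bound).** *With probability at least $1-2\delta$, for all $T$,*
$$
\mathrm{Regret}_T\le2\max\Big\{HL,\ \sqrt2\big(R\sqrt{\gamma_T+\ln(1/\delta)}+H\sqrt\lambda\big)\Big\}\sqrt{2T\gamma_T}.
$$
*The space, the amortized update time and the time to score an arm are all $O\big(d\,(d_\lambda(A_T)+\log(2/\delta))\big)$.*

This is within a factor $\sqrt2$ of the bound that the same analysis gives for unsketched OFUL. The proof is in Appendix E.

## 6 Conclusion

Block errors add up for deterministic sketches, and they add in quadrature when blocks are randomized separately. They do not accumulate when each block is projected away from samples of the earlier errors. Consequently, a randomized sketch pays only a constant factor for not knowing the effective dimension.

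Our constants are not optimized, and for moderate $d$ the deterministic schedule of Corollary 2 has the smaller explicit bound. Algorithm 1 is analyzed in exact arithmetic. Its best constant and its finite-precision cost remain open.

## A More Related Works

**Adaptive Matrix Sketching.** Ridge leverage score sampling also chooses its size from the data (Cohen et al., 2016; Calandriello et al., 2017). It has been used in bandits (Calandriello et al., 2019), and online row sampling is robust to adaptive streams (Goranci et al., 2026). These methods oversample by logarithmic factors, and their error has a multiplicative part, which Theorem 1 avoids. In return, they keep actual rows of the input.

Karnin and Liberty (2015) grow a subspace to control a residual in spectral norm. They identify new directions from the covariance matrix or from a sketch of it, whereas our task is to produce such a sketch.

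**Distributed and Expandable Sketches.** The closest work to Section 4 is that of Huang et al. (2017). For $s$ servers, they show that deterministic covariance sketching needs communication linear in $s$. Randomization reduces the accuracy-dependent term to order $\sqrt s$, up to a logarithmic factor. Their lower bound tests a large combinatorial rectangle against a random direction, as ours does. The cost of an unknown input size has also been studied for membership filters (Pagh et al., 2013) and frequency sketches (Eslami et al., 2026).

**Techniques.** The guard is a matrix analogue of sticky sampling and sample-and-hold, which count an item exactly once it has been sampled (Manku and Motwani, 2002; Estan and Varghese, 2002). Gaussian probes come from randomized range finding (Halko et al., 2011). The induction in Appendix C is inspired by barrier arguments (Batson et al., 2012). Hiding a block's randomness until it closes follows the idea of sketch switching (Ben-Eliezer et al., 2020).

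## B Omitted Details for Section 2

### B.1 Proof of Lemma 1

Each removed part has at most $2l$ nonzero eigenvalues. All are at most $\sigma_l^2$, and if $\sigma_l>0$ then at least $l$ equal $\sigma_l^2$. Summing over shrinks gives the display, and hence $l\Delta\le\|X\|_F^2$.

Since $D\preceq X^\top X$ and $D\preceq\Delta I$, we have $\lambda_i(D)\le\min\{\lambda_i(X^\top X),\Delta\}$. If $\Delta>\mu$, this gives
$$
l\le\operatorname{tr}D/\Delta\le\ell_\Delta(X^\top X)\le\ell_\mu(X^\top X).\qquad\blacksquare
$$

### B.2 Standard Facts

Let $G$ be a $k\times d$ standard Gaussian matrix, let $g\sim N(0,I_N)$, and let $s>0$.

**(F1)** If $0\preceq D\preceq\mu I$, then $\|GD^{1/2}\|\le\sqrt{k\mu}+\sqrt{\operatorname{tr}D}+s\sqrt\mu$ except with probability $e^{-s^2/2}$ (Halko et al., 2011, Propositions 10.1 and 10.3).

**(F2)** On a fixed subspace of dimension $r\le k$, all vectors $h$ satisfy $\|Gh\|\ge(\sqrt k-\sqrt r-s)\|h\|$, except with probability $e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

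**(F3)** A $k\times r$ standard Gaussian matrix $\Gamma$ satisfies $\mathbb E\|\Gamma^\top\Gamma/k-I\|\le C(\sqrt{r/k}+r/k)$. A uniform $n\times d$ sign matrix with $n\le d$ has squared norm at most $C_1d$ with probability at least $0.99$, for an absolute $C_1$ (Vershynin, 2018, Theorems 4.6.1 and 4.4.5).

**(F4)** Every closed $F\subseteq\mathbb R^N$ satisfies $\mathbb E\operatorname{dist}(g,F)^2\le2\ln(1/\mathbb P(g\in F))$. This is the transportation inequality of Talagrand (1996), applied to the Gaussian measure conditioned on $F$.

**(F5)** Every continuous map $\mathbb R^N\to\mathbb R^m$ with $m\le N$ has a fiber $F$ such that $\mathbb P(\operatorname{dist}(g,F)\le s)\ge\mathbb P(\|g'\|\le s)$ for all $s$, where $g'\sim N(0,I_m)$ (Gromov, 2003; see also Klartag, 2017). In particular, $\mathbb E\operatorname{dist}(g,F)^2\le m$.

## C Omitted Proofs for Section 3

### C.1 One Block of Probes

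The next lemma says that the probes dominate the discarded matrix up to an additive term, and that this term can be made to vanish on a prescribed subspace.

**Lemma 2.** *Let $0\preceq D\preceq\mu I$ with $\operatorname{tr}D\le2l\mu$, and let $Q$ be an orthogonal projector with $\dim\ker Q\le l/25$. Let $Y$ have $k=4l$ independent $N(0,D)$ rows, and put $\hat D=Y^\top Y/k$. With probability at least $1-2e^{-l/8}$,*
$$
\|\hat D\|\le4\mu\qquad\text{and}\qquad D\preceq8\hat D+50\mu Q .
$$

*Proof.* Write $Y=GD^{1/2}$ and take $s=\sqrt k/4$, so that $s^2/2=l/8$. By (F1) and (F2), with the stated probability,
$$
\|Y\|\le\Big(1+\tfrac1{\sqrt2}+\tfrac14\Big)\sqrt{k\mu}\le2\sqrt{k\mu},
$$
and every $h\in D^{1/2}(\ker Q)$ satisfies
$$
\|Gh\|\ge\Big(1-\tfrac1{10}-\tfrac14\Big)\sqrt k\,\|h\|\ge\tfrac12\sqrt k\,\|h\|.
$$
The first bound gives $\|\hat D\|\le4\mu$. For any $v$, let $h=D^{1/2}(I-Q)v$. Then $Gh=Yv-YQv$, so
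$$
\|D^{1/2}v\|\le\|h\|+\sqrt\mu\|Qv\|\le\frac{2}{\sqrt k}\|Yv\|+5\sqrt\mu\|Qv\|.
$$
Squaring and using $(a+b)^2\le2a^2+2b^2$ completes the proof. ∎

### C.2 Proof of Theorem 1

**Verifying the invariants.** Let $y=x_t-WW^\top x_t$. The matrix $x_tx_t^\top-yy^\top$ has zero compression to the orthogonal complement of the guard, and its product with $W$ is $x_tx_t^\top W$. By (1), Step 1 adds exactly this matrix to $M$. It also adds $yy^\top$ to $S^\top S$, so $\hat A$ increases by $x_tx_t^\top$.

A shrink moves $U^\top U$ from $\hat A$ to $D_j$. A closing leaves $\hat A$ unchanged, because $M'$ has zero compression to the complement of the enlarged guard. This proves Invariant 1.

The rows of $S$, $U$ and $Y$ are orthogonal to the current guard, which contains all earlier probes. This proves Invariant 2.

**Bounding the size.** Suppose block $j$ has closed by time $t$. Performing its last shrink would have made $\Delta>\mu$. Applying Lemma 1 to the projected rows of this block gives
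$$
l_j\le\ell_\mu(A_t)\le133\,\ell_\epsilon(A_t).
$$
The active size $l$ is either $l_0$ or twice the size of a closed block, so it obeys the stated bound.

The guard has dimension at most $\sum_{\text{closed }i}6l_i<6l$. Hence $W,K,S,Y$ occupy at most $18l$ rows. Step 1 costs $O(dl)$. Step 2 costs $O(dl^2)$ in factored form and runs at most once per $l$ rows.

**Handling adaptivity.** Fix the randomness of the stream's source and all Gaussians drawn before block $j$. Until block $j$ closes, its own Gaussians affect only $Y$, and $Y$ affects neither the outputs nor the closing test. The rows of the block, its matrices $U$, and whether it closes are therefore all determined.

If the block closes, its final probe matrix $Y_j=\sum GU$ thus has conditionally independent $N(0,D_j)$ rows. Put $\hat D_j=Y_j^\top Y_j/(4l_j)$. By Lemma 1 and the budget test, every block satisfies $D_j\preceq\mu I$ and $\operatorname{tr}D_j\le2l_j\mu$.

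**Bounding the error.** Let
$$
\Phi_j=\sum_{i<j}(D_i-8\hat D_i),
$$
and let $Q_j$ project onto the eigenvectors of $\Phi_j$ with eigenvalue at most $50\mu$. This projector is determined before block $j$ begins.

We have $\Phi_j\preceq\sum_{i<j}D_i$. Because the sizes double, the right side has trace less than $2\mu l_j$. So at most $l_j/25$ eigenvalues of $\Phi_j$ exceed $50\mu$, and Lemma 2 applies conditionally to $(D_j,Q_j)$. Its conclusion holds for every closed block, except with probability
$$
\sum_{j\ge0}2e^{-2^jl_0/8}\le4e^{-l_0/8}\le\delta .
$$

On this event, we claim that $\Phi_j\preceq100\mu I$ for all $j$. This holds for $\Phi_0=0$. If it holds for $j$, then
$$
\Phi_{j+1}\preceq\Phi_j+50\mu Q_j\preceq100\mu I,
$$
since adding $50\mu Q_j$ raises only those eigenvalues that were at most $50\mu$.

By Invariant 2, $\|\sum_{i<j}\hat D_i\|=\max_{i<j}\|\hat D_i\|\le4\mu$. Therefore
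$$
\sum_{i<j}D_i=\Phi_j+8\sum_{i<j}\hat D_i\preceq132\mu I .
$$
The active block contributes at most $\mu I$ more, and Invariant 1 gives the error bound.

On a dyadic block stream, Lemma 1 shows that the budget test never fails. The same error argument applies with the announced closing times. ∎

## D Omitted Proofs for Section 4

### D.1 Proof of Theorem 2

We first show that the algorithm confuses a set of blocks which, between them, are large in most directions.

**Lemma 3.** *Let $1\le l\le d/256$ and $n=32l$. Let $\Psi$ be defined on $n\times d$ matrices with rows in the unit ball. Suppose that either (a) its values are strings of at most $dl$ bits, or (b) it is continuous with values in $\mathbb R^{dl}$. Then $\Psi$ is constant on a set $\mathcal F$ with*
$$
\mathbb E_v\sup_{X\in\mathcal F}\|Xv\|^2\ge\tfrac14,
$$
*where $v$ is uniform on the unit sphere. In case (a), one may also require $\|X\|\le2$ on $\mathcal F$.*

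*Proof.* Let $\pi(g)=g/\max\{\sqrt d,\|g\|\}$. This is the projection of $g/\sqrt d$ onto the unit ball, so it is $d^{-1/2}$-Lipschitz. Apply $\pi$ to each row of an $n\times d$ standard Gaussian matrix $G$, and put $m=dl$. We claim that $\Psi\circ\pi$ is constant on a set $F$ satisfying, in Frobenius distance,
$$
\mathbb E\operatorname{dist}(G,F)^2\le2m .
$$

In case (b), this follows from (F5). In case (a), the set $\{\|G\|\le2\sqrt d\}$ has probability at least $1/2$ by (F1). The fibers divide it into fewer than $2^{m+1}$ parts, so the closure of some part $F$ has probability at least $2^{-m-2}$. Then (F4) gives the bound $2(m+2)\ln2\le2m$. Moreover, $\|\pi(G')\|\le\|G'\|/\sqrt d\le2$ for $G'\in F$.

Let $\mathcal F=\pi(F)$, and let $\mathcal V$ be the set of all rows of its members. The rows $g_i$ of $G$ satisfy
$$
\sum_{i=1}^n\operatorname{dist}(\pi(g_i),\mathcal V)^2\le\operatorname{dist}(G,F)^2/d .
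$$
Hence $\mathbb E\operatorname{dist}(\pi(g_1),\mathcal V)\le\sqrt{2l/n}=1/4$. For the uniform unit vector $v=g_1/\|g_1\|$,
$$
\mathbb E\|v-\pi(g_1)\|\le\mathbb E\big|1-\|g_1\|^2/d\big|\le\sqrt{2/d}\le1/4 .
$$
Finally, $\sup_{X\in\mathcal F}\|Xv\|\ge1-\operatorname{dist}(v,\mathcal V)$. The right side has mean at least $1/2$, and Jensen's inequality finishes the proof. ∎

To prove the theorem, let $w_j=\mu_j/32$. Use blocks $X_j=\sqrt{w_j}\,\bar X_j$, where $\bar X_j$ has $32l_j$ rows in the unit ball. Such blocks are admissible.

Starting from the initial state, apply Lemma 3 to the map from $\bar X_0$ to the next state. This gives a set $\mathcal F_0$ whose members all lead to the same state. Continue from that state to obtain $\mathcal F_1$, and so on. All streams in $\mathcal F_0\times\dots\times\mathcal F_{B-1}$ produce the same final output.

The blocks can be chosen independently within this product, so
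$$
\mathbb E_v\sup_Av^\top Av=\sum_jw_j\,\mathbb E_v\sup_{\bar X\in\mathcal F_j}\|\bar Xv\|^2\ge\frac14\sum_jw_j ,
$$
where $A$ ranges over the Gram matrices of these streams. Any fixed one of them, $A^0$, satisfies
$$
\mathbb E_v\,v^\top A^0v=\frac{\operatorname{tr}A^0}{d}\le\sum_j\frac{32l_jw_j}{d}\le\frac18\sum_jw_j .
$$
If the worst-case error is $e$, then $v^\top(A-A^0)v\le2e$ for all such $A$ and all unit $v$. Thus $e\ge\sum_jw_j/16=\|\boldsymbol\mu\|_1/512$. ∎

### D.2 Proof of Corollary 2

**Upper bound.** Let $N_j=\#\{n\le d+1:f(n)\le2^j\}$. Give block $j\ge0$ the size $2^j$ and the budget $\mu_j=\epsilon N_j/2^j$. Run plain FD in each block, close the block when its next shrink would exceed the budget, and concatenate the buffers. The error is at most
$$
\sum_j\mu_j=\epsilon\sum_{n\le d+1}\ \sum_{j:\,2^j\ge f(n)}2^{-j}\le2\epsilon\sum_{n\le d+1}\frac1{f(n)}\le\epsilon .
$$

If block $j$ has closed by time $t$, then $N_j\le\ell_\epsilon(A_t)$. This is trivial when $N_j=0$, and otherwise follows from $2^j\le\ell_{\mu_j}(A_t)\le(\epsilon/\mu_j)\ell_\epsilon(A_t)$. Thus $N_j<n_t\le d+1$, which implies $f(n_t)>2^j$. The active size is at most $2f(n_t)$, so all buffers together hold at most $8f(n_t)$ rows.

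**Lower bound.** Take any finite initial range of indices $j\ge0$ with $l_j:=f(2^j)\le d/256$, and set $\mu_j=2^{j-1}\epsilon/l_j$. At the end of block $j$ we have $\ell_\epsilon(A_t)\le\operatorname{tr}A_t/\epsilon<2^j$, so the state has at most $dl_j$ bits. Theorem 2 gives $\sum_j2^j/f(2^j)\le1024$. The claim follows because $1/f(n)\le1/f(2^j)$ for $2^j\le n<2^{j+1}$. ∎

### D.3 Proof of Proposition 1

**Deterministic sketches.** Use the construction of Appendix D.1 with $l_j=2^j$ and $\mu_j=32$ for $j<B$. Block $j$ ends before time $64l_j$, so a sketch using at most $dt/64$ bits fits model (a). The streams have at most $d/4$ rows, all in the unit ball. By the last assertion of Lemma 3, they satisfy $\|X\|^2\le4B$. The worst-case error on them is at least $B/16>\epsilon$.

**A randomized sketch.** We use a standard random codebook. Let $b=\lceil C_2d/B\rceil$ for a large constant $C_2$, and let $a=\sqrt b/2$. For each $t$, the tape supplies an independent sequence of standard Gaussian vectors. Write $x_t=\|x_t\|e_t$ with $\|e_t\|=1$. Store the index of the first vector $g$ with
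$$
\big|\langle g,e_t\rangle-a\|x_t\|\big|\le1,
$$
and decode the row as $\tilde x_t=g/a$. Each trial succeeds with probability at least $\frac12e^{-(a+1)^2/2}\ge2^{-b/2}$. All indices therefore fit in $b$ bits, except with probability $d\exp(-2^{b/2})$.

The selection does not affect the component of $g$ orthogonal to $e_t$. Introducing independent variables $\xi_t\sim N(0,1)$, we may write
$$
a(\tilde x_t-x_t)=g_t'+\zeta_te_t,\qquad|\zeta_t|\le1+|\xi_t|,
$$
where the $g'_t$ are independent standard Gaussian vectors. With probability $1-e^{-\Omega(d)}$, the matrix with rows $g_t'$ has norm at most $3\sqrt d$, and $\sum_t\zeta_t^2\le9d$. Then $\|\tilde X-X\|\le6\sqrt d/a\le12\sqrt{B/C_2}$, and
$$
\|\tilde X^\top\tilde X-X^\top X\|\le\frac{48B}{\sqrt{C_2}}+\frac{144B}{C_2}\le\epsilon
$$
for large $C_2$. The same bounds hold for every prefix. ∎

### D.4 Proof of Theorem 3, Part 1

Run FD with probes separately on each block, with no guard, and append the rows of $Y_j/\sqrt{4l_j}$ to the final buffer. This uses at most $6l_j$ rows. The block errors $Z_j=\hat D_j-D_j$ are independent and centered.

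By (F1), $\|Z_j\|\le4\mu_j$ except with probability $e^{-l_j/8}<0.01$, so the scheme is $6$-decomposable. Integrating the same tail bound gives $\mathbb E\|Z_j\|^2\le C\mu_j^2$. The Gaussian fourth-moment formula gives
$$
\mathbb E\|Z_j\|_F^2=\frac{(\operatorname{tr}D_j)^2+\operatorname{tr}D_j^2}{4l_j}\le2l_j\mu_j^2 .
$$

Rescale so that $\|\boldsymbol\mu\|_2=1$. Let $T_j=\sum_{i<j}Z_i$ and $\tau_j=\max\{2,\|T_j\|\}$. Let $P_j$ project onto the eigenvectors of $T_j$ whose eigenvalues exceed $1$ in absolute value. For a unit vector $v$ and $q=(I-P_j)v$,
$$
|v^\top T_jv|\le\tau_j-\|q\|^2,\qquad|v^\top Z_jv|\le\|P_jZ_jP_j\|+2\|Z_j\|\|q\|.
$$
Adding these and maximizing over $\|q\|$ yields
$$
\tau_{j+1}\le\tau_j+\|P_jZ_jP_j\|+\|Z_j\|^2 .\tag{2}
$$

Put $a_j^2=\mathbb E[\operatorname{rank}P_j]/l_j$. Since $\operatorname{rank}P_j\le\|T_j\|_F^2$,
$$
a_j^2\le2\sum_{i<j}2^{i-j}\mu_i^2,\qquad\text{and so}\qquad\sum_ja_j^2\le2 .
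$$
Given $P_j$, the matrix $P_jZ_jP_j$ is a Gaussian sample covariance error in dimension $\operatorname{rank}P_j$, with population covariance at most $\mu_jI$. By (F3) and Jensen's inequality, $\mathbb E\|P_jZ_jP_j\|\le C\mu_j(a_j+a_j^2)$. Summing (2) and applying Cauchy–Schwarz gives $\mathbb E\max_j\tau_j\le C$. ∎

### D.5 Proof of Theorem 3, Part 2

**The distribution.** Leaving one coordinate unused if necessary, assume $d=2h$. Let $N\ge C_1$ be a large integer depending only on $\kappa$, and put $n_j=Nl_j$ and $w_j=\mu_j/N$. Take $c_\kappa=1/(1280N)$, so that $n_j\le d/1280$.

Draw $u\in\{\pm1\}^h$ uniformly. Block $j$ is $X_j=\sqrt{w_j/d}\,G_j$, where $G_j$ is an $n_j\times d$ sign matrix. Its row at a uniform index $I_j$ is $(u,z_j)$. The indices, the vectors $z_j$ and all remaining entries are independent and uniform.

Each block is admissible. Marginally, $G_j$ is uniform and independent of $I_j$. Let $\omega$ denote the scheme's seed.

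**Labeling the sketches.** Pad $S_j$ to $\kappa l_j$ rows. By (F3) and the block guarantee, $\|S_j\|\le R_j:=\sqrt{(\kappa+1)\mu_j}$ with probability at least $0.98$.

Let $\eta=1/(32(\kappa+1)N)$. The spectral-norm ball of radius $R_j$ has an $\eta R_j$-net of size at most $(3/\eta)^{\kappa l_jd}$. Let the label $\Lambda_j$ be the net point nearest to $S_j$, or $\bot$ if $\|S_j\|>R_j$. If two sketches share a label other than $\bot$, their Gram matrices differ in norm by at most $4\eta R_j^2=w_j/8$.

Measure information in bits. Since the rows of $G_j$ are independent, for large enough $N$,
$$
I(z_j;\Lambda_j\mid\omega,u,I_j)\le\frac1{n_j}\sum_{i=1}^{n_j}I(\text{row }i\text{ of }G_j;\Lambda_j\mid\omega)\le\frac{1+\kappa l_jd\log_2(3/\eta)}{Nl_j}\le0.01h .
$$

Let $\mathcal H=(\omega,u,(I_j,\Lambda_j)_j)$. The pairs $(I_j,G_j)$ are independent given $(\omega,u)$, and they remain independent given $\mathcal H$. Consequently, $z_j$ has conditional entropy at least $0.99h$ given $\mathcal H$.

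**Comparing two streams.** Draw a second stream $X'$ independently from the conditional law of $X$ given $\mathcal H$. Let $p$ be the probability that $z_j$ and $z_j'$ differ in at most $h/4$ coordinates. A Hamming ball of this radius has at most $2^{0.82h}$ points, so
$$
0.99h\le1+0.82hp+h(1-p).
$$
Since $h\ge125$, this gives $p\le0.1$. Thus $\|z_j-z_j'\|\ge\sqrt h$ with probability at least $0.9$.

Let $v=(u,0)/\sqrt h$, and let $J$ extract the last $h$ coordinates. Then
$$
JX_j^\top X_jv=\frac{w_j\sqrt h}{d}\,z_j+\rho_j,
$$
where $\rho_j$ is the contribution of the other rows. We have $\mathbb E\|\rho_j\|^2=(w_j/d)^2(n_j-1)h$, so Markov's inequality gives $\mathbb P(\|\rho_j\|>w_j/16)\le128n_j/d\le0.1$.

Let $E_j=X_j^\top X_j-S_j^\top S_j$, define $E_j'$ likewise, and put $\xi_j=J(E_j-E_j')v$. With probability at least $1-0.1-0.2-0.02>2/3$,
$$
\|\xi_j\|\ge\frac{w_j}2-\frac{2w_j}{16}-\frac{w_j}8=\frac{w_j}4 .
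$$
Apply Markov's inequality to the sum of $w_j^2$ over the indices where this fails. It shows that $\sum_j\|\xi_j\|^2\ge\sum_jw_j^2/48$ with probability at least $1/2$.

**Adding the blocks.** Given $\mathcal H$, the $\xi_j$ are independent and symmetric. Their joint law is therefore unchanged by multiplication with independent random signs $s_j$. For fixed vectors,
$$
\mathbb E_s\Big\|\sum_js_j\xi_j\Big\|^4\le3\Big(\sum_j\|\xi_j\|^2\Big)^2 .
$$
By the Paley–Zygmund inequality, $\|\sum_js_j\xi_j\|^2\ge\frac14\sum_j\|\xi_j\|^2$ with probability at least $3/16$. Altogether, with probability at least $3/32$,
$$
\Big\|\sum_jE_j\Big\|+\Big\|\sum_jE_j'\Big\|\ge\Big\|\sum_j\xi_j\Big\|\ge\frac{\|\boldsymbol\mu\|_2}{14N}.
$$
The two errors have the same law, so each is at least $\|\boldsymbol\mu\|_2/(28N)$ with probability at least $3/64$. Since $X$ is independent of $\omega$, some fixed stream attains this probability. ∎

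## E Omitted Proofs for Section 5

**Proof of Theorem 4.** The arms depend on the sketch only through its outputs, so Theorem 1 applies. Let $\bar A_t=A_t+\lambda I$. Combining Theorem 1 with the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1), with probability at least $1-2\delta$ we have, for all $t$,
$$
\bar A_t\preceq V_t\preceq\bar A_t+\lambda I\preceq2\bar A_t,\qquad
\Big\|\sum_{s\le t}\eta_sx_s\Big\|_{\bar A_t^{-1}}^2\le R^2\big(\gamma_t+2\ln(1/\delta)\big).
$$
Since $\gamma_t=\sum_{s\le t}\ln(1+\|x_s\|^2_{\bar A_{s-1}^{-1}})$, it follows that $\gamma_t\le\hat\gamma_t\le2\gamma_t$.

**Bounding the estimation error.** Put $N_t=V_t-A_t$. Then
$$
\hat\theta_t-\theta_\star=V_t^{-1}\Big(\sum_{s\le t}\eta_sx_s-N_t\theta_\star\Big).
$$
We have $0\prec N_t\preceq V_t$ and $N_t\preceq2\lambda I$, so $N_tV_t^{-1}N_t\preceq N_t\preceq2\lambda I$. Hence $\|\hat\theta_t-\theta_\star\|_{V_t}\le\beta_t$.

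**Bounding the regret.** By optimism, the regret in round $t\le T$ is at most
$$
2\min\{HL,\ \beta_{t-1}\|x_t\|_{V_{t-1}^{-1}}\}\le2\max\{HL,\beta_T\}\min\{1,\|x_t\|_{\bar A_{t-1}^{-1}}\}.
$$
Cauchy–Schwarz and $\min\{1,y\}\le2\ln(1+y)$ bound the sum by $2\max\{HL,\beta_T\}\sqrt{2T\gamma_T}$. Substituting $\hat\gamma_T\le2\gamma_T$ gives the stated bound.

**Complexity.** Whenever the buffer fills, recompute a thin eigendecomposition of $\hat A_t$ in time $O(dl^2)$. Until it fills again, $V_t$ changes by exactly $x_tx_t^\top$ per round. Its inverse is therefore represented by this decomposition and at most $2l$ Sherman–Morrison corrections, and can be applied in time $O(dl)$. Finally, $l=O(d_\lambda(A_T)+\log(2/\delta))$ by Theorem 1. ∎
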